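\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\Rtwo}{R_2}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\OPT}{\mathrm{OPT}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Three-Objective Integral R2 Subset Selection:\\ Lossless Selection, Arbitrary Baselines, and Inapproximability}
\author{Claude}
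\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing $k$ out of $n$ points so as to minimize the integral $\Rtwo$ indicator is NP-hard in three objectives, and greedy selection attains a $(1-1/e)$-fraction of the best improvement over a baseline set. This paper strengthens both statements. We give two deterministic algorithms for three objectives. The first selects at most $(1+\eps)k$ points that are at least as good as the best $k$ points, with no error in the indicator value. The second selects $k$ points and attains a $(1-\eps)$-fraction of the best improvement over an arbitrary baseline. Up to a fixed polynomial in the input length, their running times are $n^{O(1/\eps)}$ and $2^{O(\eps^{-2}\log(1/\eps))}$. We then show that the extra points are necessary. Unless $\mathrm P=\mathrm{NP}$, the quality lost relative to the full archive cannot be approximated within any factor $2^{\poly(n)}$, even with $k^{1-\delta}$ extra points. The exponent $1/\eps$ cannot be lowered to $(1/\eps)^{1-\delta}$ under the Satisfiability Hypothesis. In four objectives, neither guarantee admits a polynomial-time scheme unless $\mathrm P=\mathrm{NP}$.
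\end{abstract}

\section{Introduction}

A multiobjective optimizer usually returns more nondominated points than a decision maker can examine. The archive $P$ then has to be thinned to about $k$ points, and a quality indicator measures what is lost. We consider the integral $\Rtwo$ indicator. With $d$ objectives to be minimized and the ideal point at the origin, its value on a finite nonempty set $S\subset\RR^d_{>0}$ is
\[
 \Rtwo(S)=\int_{\Delta_{d-1}}\min_{p\in S}\max_{h}w_hp_h\dd w ,
\]
where $\Delta_{d-1}$ is the simplex of nonnegative weight vectors with sum one. The improvement of $S$ over a nonempty baseline $B$, for example a set of solutions already in use, is $I_B(S)=\Rtwo(B)-\Rtwo(B\cup S)$.

Emmerich~\cite{E3} proved that minimizing $\Rtwo$ over the $k$-subsets of $P$ is NP-hard for $d=3$, and that greedy selection approximates $I_B$ within the factor $1-1/e$ for every baseline. We ask how close to the optimum an efficient algorithm can get. The answer depends on how the error is measured. A relative error in the raw value may say nothing: if $P\subset[1,1+\eps]^3$, every nonempty subset is within a factor $1+\eps$ of every other. We therefore study three more demanding measures. They are the number of points needed to match the optimum, the improvement over an arbitrary baseline, and the \emph{regret} $\reg(S)=\Rtwo(S)-\Rtwo(P)$. Below, $n=|P|$ and $L$ is the bit length of the input.

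Our first contribution removes the loss in quality altogether. In three objectives and in time $n^{O(1/\eps)}\poly(L)$, we find a set $S\subseteq P$ with
\[
 |S|\le(1+\eps)k\qquad\text{and}\qquad \Rtwo(B\cup S)\le\min_{|S'|\le k}\Rtwo(B\cup S')
\]
(Theorem~\ref{thm:lossless}). The baseline may be empty. The algorithm repeatedly chooses a planar region with a short description and reselects the points in that region optimally.

Our second contribution keeps the cardinality at $k$. For every baseline, it replaces the factor $1-1/e$ by $1-\eps$, in time $2^{O(\eps^{-2}\log(1/\eps))}\poly(L)$ (Theorem~\ref{thm:eptas}). The degree of the polynomial is independent of $\eps$. The main step reduces the archive to $O_\eps(k)$ candidates, which are then split into independent groups of bounded size.

Our third contribution strengthens NP-hardness to inapproximability. In three objectives and without a baseline, the regret cannot be approximated within any factor $2^{\poly(n)}$, even with $k+k^{1-\delta}$ points (Theorem~\ref{thm:regret}). The same construction shows that the exponent $1/\eps$ above is essentially optimal (Theorem~\ref{thm:exponent}). Finally, both positive results fail in four objectives (Theorem~\ref{thm:four}). They can therefore not be obtained from an approximation scheme that works in every fixed dimension. All these lower bounds assume $\mathrm P\ne\mathrm{NP}$, except the one on the exponent, which assumes the Satisfiability Hypothesis.

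Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} rewrites the problem as weighted coverage. Section~\ref{sec:planar} develops the planar structure. Sections~\ref{sec:lossless} and~\ref{sec:eptas} contain the algorithms, and Sections~\ref{sec:hard} and~\ref{sec:four} the lower bounds.

\section{Related work and research gap}\label{sec:related}

The integral form of $\Rtwo$ and its Pareto compliance were studied by Sch\"apermeier and Kerschke~\cite{SK} and by Jaszkiewicz and Zielniewicz~\cite{JZ}. Subset selection takes polynomial time in two objectives~\cite{E2}. The perspective map of~\cite{E3}, extended to all dimensions in~\cite{Ebox}, turns the indicator into a weighted volume of anchored boxes. All our arguments start from this map.

For the ordinary volume of anchored boxes, Bringmann, Cabello, and Emmerich~\cite{BCE} proved NP-hardness and gave an $n^{O(\sqrt k)}$ separator algorithm in three dimensions. They also gave an efficient approximation scheme in every fixed dimension, without a baseline. Our exact subroutine adapts their separator idea to arbitrary weights, and our hardness gadget starts from their triangular layer of boxes.

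The closest algorithmic work is that of Chaplick, De, Ravsky, and Spoerhase~\cite{CDRS}. Building on the local search analyses of Mustafa and Ray~\cite{MR} and Chan and Har-Peled~\cite{CH}, they use color-balanced planar divisions to approximate maximum coverage when a planar exchange graph exists. Combined with the perspective map, their method gives the ratio $1-\eps$ for $I_B$ in three objectives, in time $n^{\poly(1/\eps)}$. Our exchange argument follows this line; see also Inamdar~\cite{Ina} for local search in partial covering. For bounded VC dimension, Badanidiyuru, Kleinberg, and Lee~\cite{BKL} and Bhore, Chan, and Manurangsi~\cite{BCM} give schemes whose running time is exponential in $k$. The latter paper also has an efficient scheme for the volume of fat convex objects.

These results leave three questions for the integral $\Rtwo$ indicator. Can the optimal value itself be reached with few extra points, and at what cost? Can $\eps$ be removed from the exponent of $n$ when $k$ and the baseline are arbitrary? Can the regret be approximated? We answer all three. Among our tools, Lemma~\ref{lem:shallow} is a standard Clarkson--Shor bound~\cite{CS}, Lemma~\ref{lem:packing} is a form of the shallow packing lemma~\cite{DEG}, and the use of a grid of constraints together with short PCPs follows Marx~\cite{Marx}.

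\section{Preliminaries and problem setting}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, compare vectors coordinatewise, and denote the coordinate sum of a vector $z$ by $|z|$. The unit vectors are $e_h$, and $\one$ is the all-ones vector. The measure on the simplex is $\mathrm dw=\mathrm dw_1\cdots\mathrm dw_{d-1}$.

\begin{problem}[Integral $\Rtwo$ subset selection with a baseline]
Given finite sets $P,B\subset\mathbb Q^d_{>0}$ and an integer $1\le k\le|P|$, find a nonempty set $S_k^\star\subseteq P$ of at most $k$ points that minimizes $\Rtwo(B\cup S_k^\star)$.
\end{problem}

Adding a point never increases $\Rtwo$, so one may equally ask for exactly $k$ points. The case $B=\emptyset$ is the ordinary subset selection problem.

\begin{theorem}[Perspective representation~\cite{E3,Ebox}]\label{thm:persp}
Let $\mu$ be the measure on $\RR^d_{>0}$ with density $|x|^{-(d+1)}$. For finite nonempty $S\subset\RR^d_{>0}$,
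\[
 \Rtwo(S)=\mu\Bigl(\RR^d_{>0}\setminus\bigcup_{p\in S}\prod_{h=1}^d(0,1/p_h]\Bigr).
\]
A box $\prod_h(l_h,u_h]$ with $l\ne0$ has measure
$\frac1{d!}\sum_{J\subseteq[d]}(-1)^{|J|}\bigl(\sum_{h\in J}u_h+\sum_{h\notin J}l_h\bigr)^{-1}$.
\end{theorem}

\begin{definition}[Coverage instance]
A coverage instance consists of $n$ pairwise incomparable \emph{corners} in $[n]^3$, no two of which agree in a coordinate, and a weight function $\omega:[n]^3\to\ZZ_{\ge0}$. A corner $a$ \emph{covers} a point $x$ if $x\le a$. For a set $S$ of corners, $U(S)$ is the set of covered points, and $f(S)=\omega(U(S))$.
\end{definition}

\begin{lemma}[Reduction to coverage]\label{lem:cover}
Let $d=3$. In polynomial time one can compute a coverage instance whose corners correspond to the nondominated candidates, such that $\Rtwo(B\cup S)=R^\circ-\lambda f(S)$ whenever $B\cup S\neq\emptyset$. Here $R^\circ$ and $\lambda>0$ do not depend on $S$. If $B\ne\emptyset$, then $I_B=\lambda f$.
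\end{lemma}

\begin{proof}
The reciprocal coordinates of $P\cup B$, together with $0$, span a grid. Each bounded cell is contained in or disjoint from each box of Theorem~\ref{thm:persp}. Give weight zero to the cells covered by $B$ and to the cell at the origin, which lies in every box. Give every other cell its measure, and place each weight at the upper corner of its cell. Clearing denominators gives integers with polynomially many bits, and the identities follow from Theorem~\ref{thm:persp}.

Now sort the corners along each axis, breaking ties arbitrarily, and replace their coordinates by ranks. Replace the coordinate $x_h$ of a weighted point by the least rank of a corner with $a_h\ge x_h$. Drop the point if there is none, and add the weights of points that coincide. This preserves covering and incomparability.
\end{proof}

Deleting dominated candidates does not change the optimum, so the algorithms can work with coverage instances. The last step of the proof also turns every subset of the corners into a coverage instance. In running times we assume $n\ge2$.

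\section{Planar structure and exact selection}\label{sec:planar}

View $[n]^2$ as a grid of square \emph{tiles}, which are adjacent if they share a side. A \emph{block} is a rectangle of tiles. A point $x$ lies \emph{above} the tile $(x_1,x_2)$. A corner $a$ has \emph{footprint} $[a_1]\times[a_2]$, \emph{home tile} $(a_1,a_2)$, and \emph{height} $a_3$. Given a set $C$ of corners, a tile is \emph{owned} by the highest member of $C$ whose footprint contains it, if there is one. The tiles owned by $a$ form its \emph{face}. The graph $H(C)$ joins two members of $C$ if their faces contain adjacent tiles.

\begin{lemma}[Face map]\label{lem:face}
Let $C$ be a nonempty set of corners.
\begin{enumerate}[label=(\alph*)]
\item Each face is connected and contains the home tile of its owner. A point of $U(C)$ is covered by the owner of the tile below it.
\item The graph $H(C)$ is planar. For each $x\in U(C)$, the members covering $x$ induce a connected subgraph.
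\item The grid can be partitioned into at most $2|C|+1$ blocks, each contained in one face or consisting of unowned tiles.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A higher member whose footprint contained the home tile of $a$ would be comparable to $a$. Moving right or up never enters a new footprint. Hence a monotone walk from a tile of the face to the home tile stays in the face. The last claim holds because the owner is highest.

(b) The graph is a minor of the grid. Suppose that $a$ covers $x$ but is not the highest member that does. Walk right and up from $(x_1,x_2)$ to the home tile of $a$. The last tile before the walk enters the face of $a$ is owned by a higher member $a'$. The footprint of $a'$ contains $(x_1,x_2)$, so $a'$ is a higher neighbor of $a$ that covers $x$. Repeating this step leads to the highest member covering $x$.

(c) Insert the footprints by decreasing height. Their union is a staircase. Call a maximal interval of columns with the same number of covered tiles a run. Initially there is one run. A new face consists of one block for each run that it meets. If it has $j$ blocks, these $j$ runs are replaced by at most two. At the end, the unowned tiles form at most one block per run. Summing over the insertions gives at most $2|C|+1$ blocks.
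\end{proof}

The adjacency graph of the blocks in (c) is the \emph{block graph} of $C$. It is planar, and the blocks of each face induce a connected subgraph.

\begin{definition}[Simple region]
A set of tiles is \emph{$r$-simple} if it is a union of components of the grid that remains after at most $r$ disjoint blocks are removed.
\end{definition}

\begin{lemma}[Few simple regions]\label{lem:simple}
For $r\ge1$, the $r$-simple regions can be listed in time $n^{O(r)}$.
\end{lemma}

\begin{proof}
There are at most $n^4$ blocks, so it suffices to show that at most $4r+1$ components remain. Take the lexicographically first tile of a component. Its left and lower neighbors are removed or outside the grid, and no removed block contains both. Its lower left vertex is therefore a vertex of a removed block or the lower left vertex of the grid.
\end{proof}

We use two forms of the planar separator theorem of Lipton and Tarjan~\cite{LT1,LT2}. A planar graph on $N$ vertices has a set of $O(\sqrt N)$ vertices whose removal leaves two mutually nonadjacent sides of size at most $2N/3$. For every $r\ge1$, one can find in polynomial time $O(N/\sqrt r)$ vertices whose removal leaves components of size at most $r$.

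\begin{lemma}[Simultaneous bisection]\label{lem:bisect}
There is a constant $c_0\ge1$ with the following property. Given a planar graph on $N$ vertices and up to four marked vertex sets, the vertices can be partitioned into $\Sigma,V_1,V_2$ such that $|\Sigma|\le c_0\sqrt N$, no edge joins $V_1$ to $V_2$, and each $V_j$ contains at most half of each marked set.
\end{lemma}

\begin{proof}
Order the vertices recursively: one side, then the other side, then the separator. Fix a gap between consecutive vertices. Each edge across the gap has an endpoint in the separator of a recursive call that spans the gap. These calls form a chain of geometrically decreasing sizes, so $O(\sqrt N)$ vertices meet all edges across the gap.

Represent the vertices by consecutive unit intervals. The Hobby--Rice theorem~\cite{HR} states that for any four integrable functions on an interval, some $\pm1$-valued function with at most four sign changes is orthogonal to all four. Apply it to the indicator functions of the marked sets. For each sign change, put into $\Sigma$ a vertex whose closed interval contains it, together with the $O(\sqrt N)$ vertices for the gaps next to that vertex. Divide the remaining vertices by sign.
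\end{proof}

\begin{lemma}[Exact selection]\label{lem:exact}
A set of at most $k$ corners maximizing $f$ can be found in time $n^{O(\sqrt k)}\poly(L)$.
\end{lemma}

\begin{proof}
For $k=0$ return the empty set. Otherwise put $r=c_0\sqrt{3k}$. Enumerate all pairs of disjoint $r$-simple regions $\Omega_1,\Omega_2$, all sets $S_0$ of at most $r$ corners, and all integers $0\le k_1,k_2\le k/2$ with $|S_0|+k_1+k_2\le k$. Let $f_j$ count only the weight above $\Omega_j$ that is not covered by $S_0$. Recursively find a maximizer $S_j'$ of $f_j$ with budget $k_j$, and return the best of the sets $S_0\cup S_1'\cup S_2'$. Each of them is feasible and has value at least $f(S_0)+f_1(S_1')+f_2(S_2')$.

Let $S\neq\emptyset$ be optimal. Apply Lemma~\ref{lem:bisect} to its block graph, marking the blocks that contain home tiles of $S$. Let $S_0$ be the set of owners of blocks in $\Sigma$, and let $\Omega_j$ be the union of the blocks in $V_j$. The face of any other member is connected and so lies within one $\Omega_j$. This splits $S\setminus S_0$ into sets $S_1,S_2$ of size at most $k/2$. Lemma~\ref{lem:face}(a) gives $f(S)=f(S_0)+f_1(S_1)+f_2(S_2)$, so the returned set is optimal.

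The running time satisfies $T(k)\le n^{O(\sqrt k)}\bigl(T(\lfloor k/2\rfloor)+\poly(L)\bigr)$, and the exponents form a geometric series.
\end{proof}

\section{Lossless selection with few extra points}\label{sec:lossless}

Fix $0<\eps\le1$ and put
\[
 K=\lfloor(1+\eps)k\rfloor,\qquad c=7c_0,\qquad s_0=(12c/\eps)^2 .
\]
For a set $A$ of corners, let $A[\Omega]$ consist of the members whose home tile lies in $\Omega$. Call $\Omega$ \emph{admissible} for $A$ if it is $5c\sqrt{s_0}$-simple and $|A[\Omega]|\le4s_0$. An admissible region may hold on the order of $\eps^{-2}$ selected corners, but $O(1/\eps)$ blocks describe it.

\begin{lemma}[Improving region]\label{lem:exchange}
Let $k\ge s_0$, and let $A$ and $O$ be sets of corners with $|A|=K$, $|O|\le k$, and $f(O)>f(A)$. There are an admissible region $\Omega$ and a set $Y$ of at most $|A[\Omega]|$ corners such that
\[
 f\bigl((A\setminus A[\Omega])\cup Y\bigr)-f(A)\ge\frac{f(O)-f(A)}k .
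\]
\end{lemma}

\begin{proof}
The block graph of $C=A\cup O$ has at most $9k$ vertices. A block is an \emph{$A$-block} if it contains the home tile of a member of $A$, and $O$-blocks are defined likewise. Distinct members of $C$ have their home tiles in distinct blocks.

\emph{Division into pieces.} A \emph{piece} is a pair $(I,\partial)$ of disjoint sets of blocks such that all neighbors of blocks in $I$ lie in $I\cup\partial$. Start with all blocks in $I$ and with $\partial=\emptyset$. To split a piece, apply Lemma~\ref{lem:bisect} to the graph induced by $I\cup\partial$. Mark $I$, $\partial$, the $A$-blocks in $I$, and the $O$-blocks in $I$. The two new pieces are
\[
 \bigl(I\cap V_j,\ (\partial\cap V_j)\cup\Sigma\bigr),\qquad j=1,2.
\]
After $t$ rounds there are $2^t$ pieces. Their sets $I$ are disjoint, and their sets $I\cup\partial$ together contain every block. Stop at the value of $t$ for which $s=k2^{-t}$ lies in $[s_0,2s_0)$.

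Put $N_t=9k2^{-t}$. We claim that after each round $t$, every piece satisfies
\begin{equation}\label{eq:piece}
\begin{aligned}
 |I|&\le N_t, & \#\{O\text{-blocks in }I\}&\le k2^{-t},\\
 |\partial|&\le c\sqrt{N_t},\qquad & K2^{-t}-c\sqrt{N_t}\le\#\{A\text{-blocks in }I\}&\le K2^{-t}.
\end{aligned}
\end{equation}
This holds for $t=0$. Since $N_t\ge c^2$, we have $|I\cup\partial|\le2N_t$, and thus $|\Sigma|\le2c_0\sqrt{N_{t+1}}$. A new piece has at most $|\partial|/2+|\Sigma|$ boundary blocks. Its number of $A$-blocks falls short of half the old number by at most $|\Sigma|$. The claim follows by induction, because $c/\sqrt2+2c_0\le c$.

\emph{One exchange per piece.} For the $i$th final piece $(I_i,\partial_i)$, let $\Omega_i$ be the union of the blocks in $I_i$, and let $Z_i$ be the set of owners of blocks in $\partial_i$. Put
\[
 Y_i=O[\Omega_i]\cup Z_i,\qquad A_i=(A\setminus A[\Omega_i])\cup Y_i .
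\]
By~\eqref{eq:piece}, $\Omega_i$ is admissible. As $k\ge2/\eps$, we have $K-k\ge\eps k/2$, and therefore
\[
 |A[\Omega_i]|-|Y_i|\ge\eps s/2-6c\sqrt s\ge0 .
\]
There are at most $k$ pieces, so it remains to prove
\begin{equation}\label{eq:sum}
 \sum_i\bigl(f(A_i)-f(A)\bigr)\ge f(O)-f(A).
\end{equation}

We check this for each weighted point $x$. Every member of $O$ lies in some $Y_i$, so a point of $U(O)\setminus U(A)$ is gained at least once. The sets $A[\Omega_i]$ are disjoint, so a point of $U(A)\setminus U(O)$ is lost at most once.

Finally, suppose that $x\in U(A)\cap U(O)$ is not covered by $A_i$. Then no member of $Z_i$ covers $x$, and some member of $A[\Omega_i]$ does. By Lemma~\ref{lem:face}(a) and~(b), the faces of all members of $C$ covering $x$ form a connected set of blocks. This set meets $I_i$ and avoids $\partial_i$, so it lies in $I_i$. A member of $O$ covering $x$ then belongs to $O[\Omega_i]\subseteq A_i$, a contradiction. Such a point is therefore never lost, and~\eqref{eq:sum} follows.
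\end{proof}

\begin{center}
\begin{minipage}{0.92\textwidth}\small
\hrule\medskip
\textbf{Regional reselection}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item If $K\ge n$, return all corners. If $k<s_0$, solve the instance by Lemma~\ref{lem:exact}.
\item Let $A$ be any set of $K$ corners, and let $W$ be the total weight.
\item Repeat the following $\lceil k\ln(W+1)\rceil$ times. For every admissible $\Omega$, find a best replacement of $A[\Omega]$ by at most $|A[\Omega]|$ corners. Carry out the best of these replacements, and pad $A$ to size $K$.
\item Return $A$.
\end{enumerate}
\hrule
\end{minipage}
\end{center}

\begin{theorem}[Lossless selection]\label{thm:lossless}
Let $d=3$ and $0<\eps\le1$, and let $B$ be any baseline, possibly empty. A set $S\subseteq P$ with
\[
 |S|\le(1+\eps)k\qquad\text{and}\qquad\Rtwo(B\cup S)\le\Rtwo(B\cup S_k^\star)
\]
can be computed deterministically in time $n^{O(1/\eps)}\poly(L)$. The corresponding statement holds for every coverage instance.
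\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cover} and run regional reselection. A best replacement is found by Lemma~\ref{lem:exact}, after the weights covered by $A\setminus A[\Omega]$ are set to zero. Since $\sqrt{s_0}=O(1/\eps)$, Lemmas~\ref{lem:simple} and~\ref{lem:exact} give the running time.

Let $O$ be optimal for budget $k$. The value $f(A)$ never decreases. While $f(O)-f(A)$ is positive, each iteration multiplies it by at most $1-1/k$, by Lemma~\ref{lem:exchange}. At the end it is at most $W/(W+1)<1$. It is an integer, so $f(A)\ge f(O)$.
\end{proof}

\begin{remark}[Prescribed quality]
By trying every $k$, one obtains a $(1+\eps)$-approximation of the smallest subset whose $\Rtwo$ value does not exceed a given threshold. The threshold is met exactly.
\end{remark}

\section{An efficient scheme for arbitrary baselines}\label{sec:eptas}

To remove $\eps$ from the exponent of $n$, we apply Theorem~\ref{thm:lossless} only to groups whose size depends on $\eps$ alone.

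\subsection{Two counting bounds}

\begin{lemma}[Shallow sets]\label{lem:shallow}
Let $C$ be any set of $N$ points in $\RR^3$, and let $D\ge1$. At most $256D^2N$ distinct nonempty sets of the form $\{a\in C:a\ge x\}$ have size at most $D$. By reflection, the same bound holds for sets $\{a\in C:a\le x\}$.
\end{lemma}

\begin{proof}
Passing to ranks destroys none of these sets, so assume that coordinates are distinct on each axis. For such a set $J$, let $T\subseteq J$ consist of the at most three members that attain a coordinate of the coordinatewise minimum $\min J$. Then $J=\{a\in C:a\ge\min T\}$, so $T$ determines $J$.

Sample each point of $C$ independently with probability $\pi=1/(2D)$. With probability at least $\pi^3/2$, the sample meets $J$ exactly in $T$. In that case, for $a,a'\in T$, possibly equal, no other sampled point is at least $\min(a,a')$. Indeed, such a point would belong to $T$ without attaining a coordinate of $\min J$. So $T$ consists of maximal points of the sample, and by Lemma~\ref{lem:face}(b) it is a clique in their planar graph $H$. Planar graphs are $5$-degenerate and thus have at most $32$ nonempty cliques per vertex. Taking expectations bounds the number of sets $J$ by $32\pi N/(\pi^3/2)=256D^2N$.
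\end{proof}

\begin{lemma}[Packing]\label{lem:packing}
Let the total weight be $W$, and let $\Lambda>0$ and $0<\eta\le1$. Suppose that the corners $a^1,\dots,a^m$ each cover weight at most $\Lambda$, and that $\omega(U(a^j)\setminus U(a^i))>\eta\Lambda$ whenever $i<j$. Then $m\le1+O(\eta^{-3}W/\Lambda)$.
\end{lemma}

\begin{proof}
Fix $j\ge2$, so that $\omega(U(a^j))>\eta\Lambda$. For each axis $h$, let $t_h$ be the largest integer for which the slab $\{x\in U(a^j):x_h\ge t_h\}$ has weight greater than $\eta\Lambda/3$. A corner $a\ge(t_1,t_2,t_3)$ satisfies $\omega(U(a^j)\setminus U(a))\le\eta\Lambda$. Hence each earlier corner misses one of the three slabs entirely.

Sample each point $x$ independently with probability $1-\exp(-9\omega(x)/(\eta\Lambda))$. Call $j$ good if the sample meets all three slabs and has at most $36/\eta$ points in $U(a^j)$. By Markov's inequality, this has probability at least $1-3e^{-3}-1/4>1/2$. Corners with distinct good indices cover distinct nonempty subsets of the sample. By Lemma~\ref{lem:shallow}, their number is at most $O(\eta^{-2})$ times the sample size, whose expectation is at most $9W/(\eta\Lambda)$.
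\end{proof}

\subsection{Reducing and splitting the archive}

\begin{lemma}[Archive reduction]\label{lem:kernel}
Suppose that every corner covers weight at most $\Lambda$, where $\Lambda>0$, and let $1/\delta\ge2$ be an integer. In time $\poly(L,1/\delta)$ one can find a set $C$ of at most $\delta^{-O(1/\delta)}k$ corners with the following property. For every set $O$ of at most $k$ corners, some $O'\subseteq C$ satisfies $|O'|\le k$ and
\[
 f(O')\ge(1-\delta)f(O)-\delta^2k\Lambda .
\]
\end{lemma}

\begin{proof}
Start with $C=\emptyset$. At any moment, the \emph{fresh part} of a corner $a$ is $U(a)\setminus U(C)$. Perform rounds $t=0,\dots,1/\delta-1$. Let $C_t$ be the set $C$ after $t$ rounds, and put $U_t=U(C_t)$. Round $t$ has two phases. Each pick is added to $C$ at once, and a corner may be picked repeatedly.
\begin{enumerate}
\item Pick $k$ times a corner whose fresh part has maximum weight.
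\item Declare all corners unserved. While unserved corners remain, pick an unserved corner $a$ whose fresh part has maximum weight. It \emph{serves} every unserved corner $o$, including itself, with $\omega\bigl((U(o)\setminus U(a))\cap U_t\bigr)\le\delta^2\Lambda$.
\end{enumerate}
The picks of the second phase satisfy the hypothesis of Lemma~\ref{lem:packing} with $\eta=\delta^2$ and with the weights restricted to $U_t$. Since $\omega(U_t)\le|C_t|\Lambda$, we get $|C_{t+1}|\le k+1+O(\delta^{-6})|C_t|$. This proves the size bound.

Now fix $O$. The sets $U_{t+1}\setminus U_t$ are disjoint, so for some round $t$,
\[
 \omega\bigl(U(O)\cap(U_{t+1}\setminus U_t)\bigr)\le\delta f(O).
\]
Assign distinct picks of this round to the members of $O$ as follows. Each second-phase pick that serves members of $O$ is assigned to one of them. The remaining members receive first-phase picks. Let $O'$ be the set of assigned corners.

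Every member of $O$ is served by a member of $O'$. Hence $O'$ covers all of $U(O)\cap U_t$ except for weight at most $k\delta^2\Lambda$. The fresh parts of the picks, taken at the moments of picking, are disjoint from one another and from $U_t$. Each $o\in O$ was eligible when its assigned pick was made, so the fresh part of that pick weighs at least $\omega(U(o)\setminus U_{t+1})$. Altogether,
\[
 f(O')\ge\omega(U(O)\cap U_t)-k\delta^2\Lambda+\omega(U(O)\setminus U_{t+1})\ge(1-\delta)f(O)-\delta^2k\Lambda .\qedhere
\]
\end{proof}

\begin{lemma}[Independent groups]\label{lem:groups}
Let $C$ be a set of corners, let $D\ge1$ be an integer, and let $0<\beta<1$. In polynomial time, $C$ can be partitioned into a set $Z$ with $|Z|\le\beta|C|$ and groups of size $O(D^7/\beta^2)$, such that a point covered by at most $D$ members of $C$ is covered by at most one group.
\end{lemma}

\begin{proof}
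The \emph{type} of a tile is the set of the $D$ highest members of $C$ whose footprints contain it, or of all of them if there are fewer. By Lemma~\ref{lem:shallow}, there are $O(D^2|C|)$ nonempty types. Moving right or up within the intersection of the footprints of a type preserves that type, so the tiles of each nonempty type are connected. Contracting them gives a planar graph on the nonempty types. Similarly, the tiles whose type contains a given corner are connected and include its home tile. The types containing that corner thus induce a nonempty connected subgraph.

Remove $O(D^2|C|/\sqrt r)$ types so that all components have at most $r$ vertices, and let $Z$ be the union of the removed types. For a suitable $r=O(D^6/\beta^2)$ we have $|Z|\le\beta|C|$. The types of any other corner lie in a single component. Group these corners by component, so that each group has at most $Dr$ members. If at most $D$ members of $C$ cover a point, they all belong to the type of the tile below it, and those outside $Z$ lie in one group.
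\end{proof}

\subsection{The approximation guarantee}

\begin{theorem}[Efficient approximation for every baseline]\label{thm:eptas}
Let $d=3$ and $0<\eps\le1/2$, and let $B$ be any nonempty baseline. A set $S\subseteq P$ with
\[
 |S|\le k\qquad\text{and}\qquad I_B(S)\ge(1-\eps)\,I_B(S_k^\star)
\]
can be computed deterministically in time $2^{O(\eps^{-2}\log(1/\eps))}\poly(L)$. The corresponding statement holds for every coverage instance.
\end{theorem}

\begin{proof}
Pass to the coverage instance. Let $O$ be optimal, put $\OPT=f(O)$, and let $\delta=1/\lceil7/\eps\rceil$. The greedy algorithm has ratio $1-1/e$~\cite{NWF}, so it gives a value $G$ with $\OPT/2\le G\le\OPT$. We may assume $G>0$. Put $\Lambda=G/(\delta k)$.

\emph{Large corners.} While some corner covers weight greater than $\Lambda$, add it to a set $S_0$ and set the weights it covers to zero. Then $|S_0|\le2\delta k$, since otherwise the first $\lfloor2\delta k\rfloor+1\le k$ of these corners would cover weight greater than $2G\ge\OPT$. Let $f_1$ be the coverage function of the remaining weights. It satisfies $\OPT-f(S_0)\le f_1(O)\le\OPT$.

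\emph{Reduction.} Apply Lemma~\ref{lem:kernel} to $f_1$. It gives a set $C$ with $|C|\le\Gamma k$, where $1\le\Gamma=\delta^{-O(1/\delta)}$. Since $\delta^2k\Lambda=\delta G$, some $O'\subseteq C$ of size at most $k$ has $f_1(O')\ge f_1(O)-2\delta\,\OPT$.

\emph{Splitting.} Put $D=\lceil\Gamma/\delta^2\rceil$. The points covered by more than $D$ members of $C$ have total weight at most $|C|\Lambda/D\le\delta\,\OPT$. Set their weights to zero. Apply Lemma~\ref{lem:groups} with $\beta=\delta/\Gamma$, so that $|Z|\le\delta k$, and set the weights covered by $Z$ to zero as well. The resulting coverage function $f_2$ is additive over the groups, and
\[
 f_1(Z)+f_2(O')\ge f_1(O')-\delta\,\OPT .
\]

\emph{Solving the groups.} For each group and each budget $j\le k$, use Theorem~\ref{thm:lossless} to find at most $(1+\delta)j$ members whose $f_2$-value is at least that of the best $j$ members. Each group has $\delta^{-O(1/\delta)}$ members, so this takes time $\delta^{-O(1/\delta^2)}\poly(L)$. By dynamic programming over the groups, choose budgets with sum at most $k$ that maximize the total value found. The union $S_2$ of the chosen sets satisfies $|S_2|\le(1+\delta)k$ and $f_2(S_2)\ge f_2(O')$.

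\emph{Pruning.} The set $S_0\cup Z\cup S_2$ has at most $(1+4\delta)k$ members, and its value is at least
\[
 f(S_0)+f_1(Z)+f_2(S_2)\ge(1-3\delta)\OPT .
\]
While it has $j>k$ members, delete one whose exclusively covered weight is least. This retains at least the fraction $(j-1)/j$ of the value. The final value is at least $\frac{1-3\delta}{1+4\delta}\OPT\ge(1-\eps)\OPT$.
\end{proof}

\begin{remark}[Gap form]
Let $B$ consist of one anchor dominated by all candidates, and put $R_0=\Rtwo(B)$. Theorem~\ref{thm:eptas} then gives $\Rtwo(S)-\Rtwo(S_k^\star)\le\eps\,(R_0-\Rtwo(S_k^\star))$. This is the gap guarantee of~\cite{E3} with $\eps$ in place of $1/e$.
\end{remark}

\section{Inapproximability in three objectives}\label{sec:hard}

Throughout this section the baseline is empty. We encode a formula as the task of covering all lattice points below a plane. An exponential change of coordinates then makes each of these points outweigh all points above the plane together.

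\subsection{The source problem}

We reduce from 3-SAT. For the bound on the exponent we use Dinur's PCP theorem~\cite{Dinur} in the following form. There are a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $\ell$ clauses to 3-CNF formulas with $\ell'$ clauses, where $\ell\le\ell'\le\ell(\log\ell)^{O(1)}$. It preserves satisfiability, and if the input is unsatisfiable, every assignment violates at least $\gamma\ell'$ clauses of the output.

The Satisfiability Hypothesis of Stearns and Hunt~\cite{SH} asserts that there is no $\delta>0$ for which 3-SAT with $\ell$ clauses can be decided in time $2^{O(\ell^{1-\delta})}$.

\subsection{A scaffold with adjustable corners}

Let $m\ge5$ and $N\ge1$ be integers. A \emph{site} is a vector $v\in\ZZ_{>0}^3$ with $|v|=m$. A \emph{hole} is a vector $y\in\ZZ^3_{>0}$ with $|y|=m-2$, and its three sites are $y^h=y+\one-e_h$. Axis indices are read modulo $3$. Put $\chi(v)=v_1+2v_2+3v_3\bmod3$, and let $\langle j\rangle\in\{-1,0,1\}$ be the residue of $j$ modulo $3$.

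Each site $v$ has a nonempty list of \emph{entries} $u\in\{-N,\dots,N\}^3$. An entry gives the corner
\[
 21Nv+x(v,u),\qquad\text{where}\quad x_h(v,u)=2N\langle\chi(v)-h\rangle+u_h\in[-3N,3N].
\]
As before, a corner covers the lattice points below it, although corners may now share coordinates. The set to be covered is
\[
 E=\{z\in\ZZ^3:\ z_1,z_2,z_3>6N,\ \ |z|\le21N(m-2)+2\}.
\]
If exactly one entry $u^h$ is selected at each site $y^h$ of a hole, the hole is \emph{closed} if $u^1_1+u^2_2+u^3_3\ge0$.

\begin{lemma}[Covering the scaffold]\label{lem:scaffold}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every cover of $E$ selects an entry at every site.
\item If one entry is selected at each site and all holes are closed, then $E$ is covered.
\item In a cover of $E$, every hole whose three sites each have exactly one selected entry is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
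(a) The point $21N(v-\one)+(6N+1)\one$ lies in $E$. A corner of a site $v'$ covers it only if $v'\ge v$, that is, only if $v'=v$.

For (b) and (c), given a hole $y$ with selected entries $u^h$, write $x_h=x_h(y^h,u^h)$. Since $\chi(y^h)-h\equiv\chi(y)+h$, we have
\begin{equation}\label{eq:hole}
 x_h=2N\langle\chi(y)+h\rangle+u^h_h .
\end{equation}
The three residues sum to zero, so the hole is closed exactly when $|x|\ge0$.

(b) Let $z\in E$ and $w_h=\lceil(z_h+3N)/(21N)\rceil$. If $|w|\le m$, there is a site $v\ge w$, and its corner covers $z$. Otherwise put $y=w-\one$ and $z'=z-21Ny$. Then $|y|\ge m-2$, and $z'_h>-3N$ for all $h$. The bound on $|z|$ forces $|y|=m-2$ and $|z'|\le2$, and hence $z'_h\le6N$. Since $z_h>6N$, all coordinates of $y$ are positive, so $y$ is a hole. From $|z'|\le2<|x|+3$ we get $z'_h\le x_h$ for some $h$. The corner selected at $y^h$ covers $z$, because on each axis $j\ne h$ its coordinate is at least $21Ny_j+18N$.

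(c) Suppose that $|x|<0$. Then $z=21Ny+x+\one$ lies in $E$. Only a site $v\ge y$ can cover it, so $v=y^h$ or $v=y+2e_h$ for some $h$. The corner selected at $y^h$ fails on axis $h$. At $v=y+2e_h$, the residues on the axes $h+1$ and $h+2$ are $\langle\chi(y)+h+2\rangle$ and $\langle\chi(y)+h+1\rangle$. These are the two distinct residues that~\eqref{eq:hole} has on those axes, interchanged. On one of the two axes, say $j$, the residue of $v$ is therefore smaller, and $x_j(v,u)\le x_j$ for every entry $u$. Thus $z$ is not covered.
\end{proof}

\begin{lemma}[Encoding a formula]\label{lem:encode}
Let the clauses of a 3-CNF formula be divided into $r$ batches of at most $b$ clauses, and let $q\ge1$ be an integer. In time $\poly(q,r,2^b)$ one can either detect that the formula is unsatisfiable or construct a scaffold with $N=2^{18b}$ and $k=O(q^2r^2)$ sites such that the following hold.
\begin{enumerate}[label=(\alph*)]
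\item If the formula is satisfiable, then $k$ corners cover $E$.
\item From a cover of $E$ by $k+e$ corners one can compute an assignment that satisfies all but at most $24e/q^2$ batches.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Layout.} The sites form a patch of the triangular lattice, properly colored by $\chi$, and the holes are its triangles of one orientation. We use only a part away from the boundary. The sites of colors $0$ and $1$ form a hexagonal lattice, and each hole contains exactly one of its edges. An entry at such a site therefore assigns one number to each of its three edges. Give the list $\{0\}$ to all sites of color $2$ and all unused sites, and put the number $0$ on unused edges. A hole is then closed exactly when the two numbers on its edge have a nonnegative sum.

Color the hexagons properly with three colors. The hexagons of one color partition the vertices. Call them \emph{nodes}. Contracting the nodes gives a triangular lattice again. Index its nodes by pairs of integers so that its edges are partitioned into the triangles
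\[
 T_{ij}=\{(i,j),(i+1,j),(i,j+1)\}.
\]
We use the triangles with $i,j\in[r]$ and their nodes.

\emph{Labels and states.} A \emph{label} of $T_{ij}$ is a pair $(\alpha,\beta)$, where $\alpha$ and $\beta$ are satisfying assignments to the variables of batches $i$ and $j$, respectively, that agree on common variables. A \emph{state} of node $(i,j)$ gives a label to each of the triangles $T_{ij},T_{i,j-1},T_{i-1,j}$ that is in use. We require equal $\alpha$ on $T_{ij}$ and $T_{i,j-1}$, and equal $\beta$ on $T_{ij}$ and $T_{i-1,j}$, whenever both triangles are in use. Number the labels of each triangle and the states of each node by integers in $[N]$. If some node has no state, the formula is unsatisfiable.

Each of the six sites of a node gets one entry for each state $\sigma$. The entry puts $\sigma$ on the edge to the next site around the hexagon and $-\sigma$ on the edge to the previous site. Orient each triangle in use cyclically. If the third edge of the site belongs to such a triangle, and $\sigma$ gives that triangle the label number $\tau$, the entry puts $\tau$ on the edge if it is outgoing and $-\tau$ if it is incoming.

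With one entry per site, closed holes around a hexagon mean $\sigma_1\ge\sigma_2\ge\dots\ge\sigma_6\ge\sigma_1$, that is, a common state. In the same way, closed holes around a triangle mean that its three nodes agree on its label. Place $q^2$ disjoint copies of this construction in one scaffold with $m=O(qr)$.

(a) A satisfying assignment gives consistent labels and states, which close all holes. Apply Lemma~\ref{lem:scaffold}(b).

(b) By Lemma~\ref{lem:scaffold}(a), at most $e$ sites have several selected entries. Call a node \emph{spoiled} if a hole at one of its sites contains such a site. At most $6e$ nodes are spoiled, so some copy has at most $6e/q^2$ of them. Work in this copy, and discard the indices $i-1,i,j-1,j$ for each spoiled node $(i,j)$.

If the index $i$ is kept, no node of $T_{i1},\dots,T_{ir}$ is spoiled. By Lemma~\ref{lem:scaffold}(c), these triangles have well-defined labels with a common first component $\alpha_i$. Likewise, $T_{1i},\dots,T_{ri}$ have a common second component $\beta_i$. The label of $T_{ii}$ gives $\alpha_i=\beta_i$. For kept indices $i$ and $j$, the label of $T_{ij}$ then shows that $\alpha_i$ and $\alpha_j$ agree on common variables. Their union satisfies all kept batches.
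\end{proof}

\subsection{Reduction to integral \texorpdfstring{$\Rtwo$}{R2} subset selection}

Let $d\ge3$, $M\ge1$, $\theta\ge d$, and $Q\ge2$ be integers. To a corner $t\in[M]^d$ associate the objective vector with coordinates $1/(1-Q^{-t_h})$. Its coordinates have $O(M\log Q)$ bits, and we identify it with $t$. To $z\in[M]^d$ associate the cell $\prod_h(1-Q^{1-z_h},\,1-Q^{-z_h}]$. The reciprocal box of $t$ is the union of the cells of all $z\le t$. Call $z$ \emph{heavy} if $|z|\le\theta$, and put
\[
 \kappa=d^{-(d+1)}(Q-1)^dQ^{-\theta},\qquad\zeta=(2d)^{d+1}M^d/Q .
\]

\begin{lemma}[Exponential coordinates]\label{lem:exp}
The cell of a heavy point has measure at least $\kappa$, and all other cells together have measure at most $\zeta\kappa$. Consequently, for $\emptyset\ne S\subseteq P\subseteq[M]^d$, we have $\reg(S)\le\zeta\kappa$ if $S$ covers every heavy point covered by $P$, and $\reg(S)\ge\kappa$ otherwise.
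\end{lemma}

\begin{proof}
The cell of $z$ has volume $(Q-1)^dQ^{-|z|}$, and the density is at least $d^{-(d+1)}$ on the unit cube. If $|z|>\theta$, then some $z_h$ is at least $2$, so $|x|\ge1/2$ on the cell. Its measure is thus at most $(2d)^{d+1}\kappa/Q$. By Theorem~\ref{thm:persp}, the regret is the measure of the cells covered by $P$ but not by $S$.
\end{proof}

Translate a scaffold by $-6N\one$, and put $M=21Nm$ and $\theta=21N(m-2)+2-18N$. Its corners then lie in $[M]^3$, and $E$ becomes the set of heavy points. Let $P$ be the resulting set of objective vectors. For the scaffolds of Lemma~\ref{lem:encode}, these vectors are mutually nondominated: distinct sites are incomparable, and the entries of one site contain both $\sigma$ and $-\sigma$.

\begin{theorem}[Inapproximability of the regret]\label{thm:regret}
Fix $\nu\ge1$ and $0<\delta<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every three-objective instance with $B=\emptyset$, a nonempty set $S\subseteq P$ with
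\[
 |S|\le k+k^{1-\delta}\qquad\text{and}\qquad\reg(S)\le2^{n^\nu}\reg(S_k^\star).
\]
\end{theorem}

\begin{proof}
Given a formula with $r$ clauses, apply Lemma~\ref{lem:encode} with $b=1$ and $q=r^{\lceil2/\delta\rceil}$. Choose $Q$ with polynomially many bits such that $2^{n^\nu}\zeta<1$. The instance has polynomial size.

Suppose that the formula is satisfiable. Then $P$ covers all heavy points, and $\reg(S_k^\star)\le\zeta\kappa$. The returned set has regret less than $\kappa$, so it covers all heavy points. It has $e\le k^{1-\delta}=O(q^2/r^2)$ extra corners, and hence $24e/q^2<1$ for large $r$. Lemma~\ref{lem:encode}(b) yields a satisfying assignment. Running the algorithm and checking whether its output yields such an assignment decides 3-SAT.
\end{proof}

\begin{theorem}[Optimality of the exponent]\label{thm:exponent}
Fix $\nu\ge1$ and $0<\delta<1$. Under the Satisfiability Hypothesis, the guarantee of Theorem~\ref{thm:lossless} cannot be achieved in time $2^{O((1/\eps)^\nu)}L^{O((1/\eps)^{1-\delta})}$, even for $B=\emptyset$.
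\end{theorem}

\begin{proof}
Apply the PCP theorem to a formula with $\ell$ clauses. Divide the $\ell'$ new clauses into $r=\lceil\ell^{1/(2\nu)}\rceil$ batches of at most $b\le2\ell'/r$ clauses. Apply Lemma~\ref{lem:encode} with $q=1$, so that $k\le c_1r^2$ for a constant $c_1\ge1$. Take the least $Q$ with $\zeta<1$. Then $L=2^{O(\ell'/r)}\poly(r)$. Run the assumed algorithm with $\eps=\gamma/(100c_1r)$.

If the formula is satisfiable, the output has regret less than $\kappa$. It therefore covers all heavy points, with $e\le\gamma r/100$ extra corners. This yields an assignment that violates at most $24eb<\gamma\ell'$ clauses. If the formula is unsatisfiable, no such assignment exists. So 3-SAT is decided in time $2^{O(\sqrt\ell\log\ell+\ell'r^{-\delta})}$, which is $2^{O(\ell^{1-\delta/(4\nu)})}$.
\end{proof}

\section{Four objectives}\label{sec:four}

We use two known results. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time approximation scheme for covering a rectilinear polygon with holes by the fewest axis-parallel rectangles contained in it~\cite{BD}. There is also none for choosing $k$ out of a given set of axis-parallel rectangles so as to cover the most points of a given planar set~\cite{BKL,BCM}.

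\begin{theorem}[No extension to four objectives]\label{thm:four}
Let $d=4$ and assume $\mathrm P\ne\mathrm{NP}$.
\begin{enumerate}[label=(\alph*)]
\item No algorithm achieves the guarantee of Theorem~\ref{thm:lossless} in polynomial time for each fixed $\eps>0$, even for $B=\emptyset$.
\item No algorithm achieves the guarantee of Theorem~\ref{thm:eptas} in polynomial time for each fixed $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a pixel grid $[s]^2$, use Lemma~\ref{lem:exp} with $M=s+2$ and $\theta=2s+6$. Map pixels to heavy points and rectangles to corners by
\begin{align*}
 (i,j)&\mapsto(i+1,\ s+2-i,\ j+1,\ s+2-j),\\
 [i_1,i_2]\times[j_1,j_2]&\mapsto(i_2+1,\ s+2-i_1,\ j_2+1,\ s+2-j_1).
\end{align*}
Among the points with $z_1+z_2=z_3+z_4=s+3$, the corner of a rectangle covers exactly the images of its pixels.

(a) Compress the coordinates of the polygon so that it is a union of pixels in $[s]^2$, where $s+1$ is the larger of the numbers of horizontal and of vertical lines that contain its edges. Each of these lines contains a side of some rectangle in every cover. The optimum $k^*$ is therefore at least $(s+1)/2$. Maximal rectangles in the polygon are unions of pixels.

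Let $P$ consist of the corners of all pixel rectangles in the polygon and the $2s+2$ \emph{guards} $(i,s+2-i,M,M)$ and $(M,M,i,s+2-i)$, for $i\in[s+1]$. The guards cover all heavy points except those with $z_1+z_2=z_3+z_4=s+3$. Each guard is the only candidate that covers the heavy point $(i,s+2-i,M,1)$ or $(M,1,i,s+2-i)$, respectively.

Choose $Q$ with $\zeta<1$. For $k=k^*+2s+2\le5k^*$, the optimal regret is less than $\kappa$. A set that is at least as good must contain all guards and a cover of the polygon. If it has at most $(1+\eps)k$ members, this cover has at most $(1+5\eps)k^*$ rectangles. Trying all $k$ would give an approximation scheme for polygon covering.

(b) After passing to ranks, the given points are pixels in $[s]^2$. Let $P$ consist of the corners of the given rectangles. Let $B$ consist of all heavy points other than the images of the given points. These images have coordinate sum $\theta$, so they are exactly the heavy points not covered by $B$. All their coordinates are at least $2$, so $|x|\ge4(1-1/Q)$ on their cells. If $\operatorname{cov}(S)$ counts the given points covered by $S$, then
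\[
 \operatorname{cov}(S)\le I_B(S)/\kappa\le(1-1/Q)^{-5}\operatorname{cov}(S)+\zeta .
\]
For a sufficiently large $Q=\poly(s,1/\eps)$, a $(1-\eps)$-approximation of $I_B$ is thus a $(1-2\eps)$-approximation for coverage by rectangles.
\end{proof}

\section{Conclusion}

In three objectives, a small fraction of extra points suffices to match the optimal integral $\Rtwo$ value in polynomial time, and the exponent $1/\eps$ is essentially the best possible under the Satisfiability Hypothesis. Without extra points, the improvement over any baseline has an efficient approximation scheme, whereas the regret is hard to approximate within any factor $2^{\poly(n)}$. Both algorithms rest on planarity, and neither guarantee extends to four objectives.

The constants in the algorithms are large, and we make no claim about their practical speed. The hardness constructions use coordinates with polynomially many bits, so the approximability of the regret for low-precision inputs remains open. It is also open whether Lemma~\ref{lem:kernel} holds with $\poly(1/\delta)\,k$ corners. That would lower the running time in Theorem~\ref{thm:eptas} to $2^{O(\eps^{-1}\log(1/\eps))}\poly(L)$.

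\end{document}
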